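# IDENTIFICATION OF A RADIATING CAVITY AND ITS EMISSIVITY FROM A SMALL, FLAT, UNOBSTRUCTED WINDOW

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider diffuse-gray radiation, with all interreflections, in a three-dimensional Lipschitz cavity whose emissivity is measurable and bounded away from 0 and 1. Excitation and observation are confined to an arbitrarily small flat disc of the wall. The disc is assumed to be unobstructed: the part of the cavity in front of it is star-shaped with respect to each of its points. We prove a unique continuation theorem for the view factor operator by identifying the irradiation of the disc with a double layer potential in four dimensions. We deduce that the local data determine the shape and the emissivity of the whole wall visible from the disc, and we give an explicit reconstruction formula for its shape. Among convex cavities, the entire wall and its emissivity are determined, and the shape is logarithmically stable. The visible wall and its emissivity can also be identified in an operating induction furnace with $\mathcal C^1$ interfaces, even if the heat conductivity, the coils, and the outer geometry are unknown.

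**Key words.** nonlocal radiation, radiosity equation, inverse problems, unique continuation, partial data, factorization method, induction heating

**AMS subject classifications.** 35R30, 45Q05, 80A21, 31B10

## 1. Introduction.

In a crystal growth furnace, heat crosses the growth chamber mainly by radiation. The resulting nonlocal boundary conditions were analyzed in [Tii97, LT01], and associated control problems were studied in [MPT06, MY09]. Druet, Klein, Sprekels, Tröltzsch, and Yousept [DKSTY11] added induction coils and a temperature-dependent heat conductivity.

All of these works take the shape of the chamber and the emissivity of its wall as given. In practice both change as material evaporates and is deposited, and only small parts of the wall are accessible to instruments. The temperature field that one wishes to optimize is hidden as well. We ask how much of this information is contained in the radiation on one small piece of the wall.

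**Problem formulation.** Let $D\subset\mathbb R^3$ be a bounded Lipschitz domain with boundary $\Sigma$ and outer unit normal $\nu$. The view factor operator is

$$
(Kf)(x)=\int_\Sigma w(x,y)f(y)\,dS_y,\qquad w(x,y)=\frac{\nu(x)\cdot(x-y)\ \nu(y)\cdot(y-x)}{\pi|x-y|^4}\,\Theta(x,y), \tag{1.1}
$$

where $\Theta(x,y)=1$ if the open segment $]x,y[$ lies in $D$, and $\Theta(x,y)=0$ otherwise. Let $\varepsilon$ be the emissivity, $\rho=1-\varepsilon$ the reflectivity, and $e=\sigma T^4$ the black body emission at temperature $T$. The radiosity $R$, the irradiation $J$, and the net heat flux $Ge$ are defined by

$$
R=\varepsilon e+\rho J,\qquad J=KR,\qquad Ge=R-J. \tag{1.2}
$$

**Inverse problem.** Let $W\subset\Sigma$ be a flat disc, called the *window*. It is an ordinary diffuse part of the wall and offers no directional resolution. If we vary the temperature on $W$, keep it fixed elsewhere, and record the change of the flux on $W$, we obtain the operator

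$$
G_W:L^2(W)\to L^2(W),\qquad G_We=(Ge)|_W .
$$

Here $e$ is extended by zero. The problem is to find $D$ and $\varepsilon$ from $G_W$.

We assume that $\varepsilon$ stays away from 0 and 1 and that the window is *unobstructed*; see (H1)–(H3) below. Every flat window of a convex cavity is unobstructed. Nonconvex walls are allowed to shadow each other. Under these assumptions we prove the following.

1. The irradiation of $W$ determines the radiosity of the whole visible wall (Theorem 3.1).
2. The operator $G_W$ determines the visible wall and its emissivity. Only one of the two competing cavities needs to be unobstructed. Among convex cavities, $G_W$ determines $D$ and $\varepsilon$ completely (Theorem 4.1).
3. The visible wall can be read off from the eigenvalues and eigenfunctions of an operator computed from $G_W$ (Theorem 4.3). For convex cavities the shape is logarithmically stable (Theorem 5.1).
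4. In the nonlinear model of [DKSTY11], under the hypotheses of that paper, the response of $W$ to weak illumination determines the visible wall and its emissivity. Nothing else about the furnace has to be known (Theorem 6.1).

The difficulty is that $G_W$ is a multiplication operator plus a term with a real-analytic kernel, up to factors $\varepsilon|_W$. The data contain no travel times, no shadow edges, and no singularities produced by the distant wall. Moreover, unique continuation is not a general property of $K$: in a ball, $K$ has rank one.

Our starting point is an identity. If the visible wall is rotated in $\mathbb R^4$ about the plane of the window, then $Kf|_W$ is exactly the restriction of the harmonic double layer potential of $f$. Conservation of radiant energy becomes Gauss's solid angle formula.

We know of no earlier uniqueness theorem for this problem. Inverse design of enclosures has been treated by numerical regularization [DH05]. The interreflection methods of [NIK91, SMK05] observe the unknown surface directly. For distant illumination, irradiation is known not to determine the incident radiance [RH01]. The closest measurement setting is steady-state non-line-of-sight imaging [CDMH19], where hidden objects are reconstructed numerically from a three-bounce model. Other approaches to hidden scenes use an occluder [SMG19] or a scattering medium [Chu26]. For pure conduction, uniqueness from one boundary patch is the subject of the recent preprint [OAI26], which concerns smooth coefficients. We use no inverse result for conduction.

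The passage from unique continuation to uniqueness with small data sets follows the treatment of the fractional Calderón problem by Ghosh, Salo, and Uhlmann [GSU20]. Our four-dimensional identity takes the place of the extension of [CS07]. Axially symmetric potentials are classical [Wei53], and potential descriptions of special light fields appear in [MS81]. The reconstruction uses Kirsch's factorization method [Kir98], and the stability proof follows the singular solution strategy of [Isa88, AD05].

Section 2 fixes the assumptions. Unique continuation is proved in section 3. Sections 4 and 5 treat identification and stability, and section 6 treats the furnace. The appendix states the results quoted from potential theory and operator theory.

## 2. General assumptions and notation.

### 2.1. Notation.

We write $x=(x',x_3)$ and $\mathbb R^3_+=\{x_3>0\}$, and $B(x,s)$ denotes an open ball. Functions on subsets of $\Sigma$ are extended by zero, and bounded functions are identified with multiplication operators. For an operator $N$ on $L^2(\Sigma)$, the block mapping $L^2(S')$ to $L^2(S)$ is $N_{SS'}$. Unlabeled norms and inner products are those of $L^2$, and $c,C$ are positive constants.

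Since $D$ is Lipschitz, it is the interior of $\overline D$, and

$$
\operatorname{meas}(\Sigma\cap B(z,s))\le Cs^2\qquad\forall z\in\mathbb R^3,\ s>0. \tag{2.1}
$$

The kernel $w$ is symmetric and nonnegative. The area formula for the radial projection from $x$ gives $\int_\Sigma w(x,y)\,dS_y\le1$. Hence $K$ is a contraction on $L^\infty(\Sigma)$ and a self-adjoint contraction on $L^2(\Sigma)$.

### 2.2. Main assumptions on the data.

**(H1) Assumption on the window.** $D$ is a bounded Lipschitz domain, and for some $r>0$,
$$
D\cap B(0,2r)=\mathbb R^3_+\cap B(0,2r),\qquad W=\{x: x_3=0,\ |x|<r\}.
$$

**(H2) Assumption on the emissivity.** $\varepsilon$ is measurable, and $0<\varepsilon_l\le\varepsilon\le\varepsilon_u<1$ on $\Sigma$.

Let $D^+$ be the component of $D\cap\mathbb R^3_+$ that contains the half-ball in (H1), and put
$$
V=\partial D^+\cap\mathbb R^3_+,\qquad E=\mathbb R^3_+\setminus\overline{D^+}.
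$$

**(H3) Assumption on the visibility.** The window is unobstructed, that is, $]x,z]\subset D$ for all $x\in W$ and $z\in D^+$.

If $D$ is convex and satisfies (H1), then $D^+=D$ and (H3) holds. The surface $V$ may meet the plane $\{x_3=0\}$ tangentially, as it does for convex $\mathcal C^1$ cavities.

*Remark 2.1.* Flatness cannot simply be omitted. In a ball, $w$ is constant, and (1.2) gives $Ge=\varepsilon e-\varepsilon\int_\Sigma\varepsilon e\,\big/\int_\Sigma\varepsilon$. Thus $G_W$ depends on $\varepsilon|_{\Sigma\setminus W}$ only through its integral, however large the spherical cap $W$ is. Some reflection is also necessary: if $\varepsilon\equiv1$, then $G_W=I$ for every cavity satisfying (H1).

### 2.3. First consequences.

Every point of $V$ has a neighborhood in $\mathbb R^3_+$ whose intersection with $D$ is connected. In it, $D^+$ coincides with $D$ and $V$ coincides with $\Sigma$. The set

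$$
\mathcal Y=\{y\in\mathbb R^3_+:\operatorname{conv}(W\cup\{y\})\subset\overline D\}
$$

is relatively closed in $\mathbb R^3_+$. For $x\in W$, the segment $]x,y[$ lies in the interior of $\operatorname{conv}(W\cup\{y\})$. Therefore

$$
]x,y[\ \subset D^+\qquad\forall x\in W,\ y\in\mathcal Y. \tag{2.2}
$$

For $x\in W$ we have $\nu(x)=(0,0,-1)$, so

$$
w(x,y)=\Theta(x,y)\,a_y(x),\qquad a_y(x):=\frac{y_3\ \nu(y)\cdot(y-x)}{\pi|x-y|^4}. \tag{2.3}
$$

If $\Theta(x,y)=1$, then $y\in V$ and $|x-y|\ge r$. Hence
$$
A:L^2(\Sigma)\to L^2(W),\qquad Af=(Kf)|_W,
$$
has a bounded kernel, is compact, and depends only on $f|_V$. In particular, $K_{WW}=0$. Under (H3) we have $D^+\cup V\subset\mathcal Y$, and consequently

$$
\Theta=1\ \text{ on }W\times V,\qquad \lambda E\subset E\ \text{ for all }\lambda\ge1. \tag{2.4}
$$

By (H2), the operator $M=(\rho^{-1}-K)^{-1}$ is bounded, self-adjoint, and coercive on $L^2(\Sigma)$. It satisfies

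$$
M=\rho+MK\rho,\qquad L:=K(I-\rho K)^{-1}=K+KMK. \tag{2.5}
$$

From (1.2) we obtain $G=\varepsilon-\varepsilon L\varepsilon$. Thus, under (H1) and (H2),

$$
G_W=\varepsilon-\varepsilon\Lambda\varepsilon,\qquad \Lambda:=AMA^*. \tag{2.6}
$$

**Lemma 2.2.** *Let $(D_i,\varepsilon_i)$, $i=1,2$, satisfy* (H1)–(H2) *with the same window, and let $\delta=\|G^1_W-G^2_W\|$. Then $\|\varepsilon_1-\varepsilon_2\|_{L^\infty(W)}\le\delta$ and $\|\Lambda_1-\Lambda_2\|\le C\delta$, where $C$ depends only on $\varepsilon_l,\varepsilon_u$.*

*Proof.* By (2.6), multiplication by $\varepsilon_1-\varepsilon_2$ differs from $G^1_W-G^2_W$ by a compact operator. The essential norm of a multiplication operator on $L^2(W)$ equals its norm, which gives the first bound. The second follows from $\Lambda=\varepsilon^{-1}-\varepsilon^{-1}G_W\varepsilon^{-1}$. ∎

## 3. Unique continuation.

Throughout this section we assume (H1) and (H3).

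**Theorem 3.1.** *Let* (H1) *and* (H3) *hold, and let $f\in L^2(V)$. If $Af$ vanishes on a subset of $W$ of positive measure, then $f=0$.*

Write $X=(x',x'')\in\mathbb R^2\times\mathbb R^2$ and $p(X)=(x',|x''|)$. For $S\subset\mathbb R^3_+$ let $\widehat S=p^{-1}(S)$. We call a function on $\mathbb R^4$ *symmetric* if it is invariant under rotations of $x''$.

The set $\widehat V$ is locally a Lipschitz hypersurface. With $y=p(Y)$ and $y''=y_3(\cos\vartheta,\sin\vartheta)$, its normal and surface element are
$$
\widehat\nu(Y)=\big(\nu'(y),\ \nu_3(y)\,y''/y_3\big),\qquad d\widehat S=y_3\,dS\,d\vartheta .
$$
Let $\Phi(X)=1/(4\pi^2|X|^2)$ be the fundamental solution of $-\Delta$ in $\mathbb R^4$. Writing $f$ also for $f\circ p$, we introduce the double layer potential

$$
U_f(X)=\frac1{2\pi^2}\int_{\widehat V}\frac{\widehat\nu(Y)\cdot(Y-X)}{|Y-X|^4}f(Y)\,d\widehat S_Y=\big(\Phi*\operatorname{div}(f\widehat\nu\,d\widehat S)\big)(X). \tag{3.1}
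$$

It is symmetric, harmonic outside the support of $f\,d\widehat S$, and $O(|X|^{-3})$ at infinity. In particular, it is harmonic for $|X|<2r$.

Let $x\in W$ and $X=(x',0,0)$. Then $|Y-X|=|y-x|$ and $\widehat\nu\cdot(Y-X)=\nu\cdot(y-x)$. The integration in $\vartheta$ contributes a factor $2\pi$, so (2.3) and (2.4) give the basic identity

$$
U_f(x',0,0)=(Af)(x)\qquad\forall x\in W. \tag{3.2}
$$

For $z\in\mathbb R^3_+\setminus V$ we put $u_f(z)=U_f(z,0)=\langle f,\psi_z\rangle$. With $d=|y-z|$, the kernel is

$$
\psi_z(y)=\frac{y_3}{2\pi^2}\int_{-\pi}^{\pi}\frac{\nu(y)\cdot(y-z)+\nu_3(y)z_3(1-\cos\vartheta)}{\big(d^2+2y_3z_3(1-\cos\vartheta)\big)^2}\,d\vartheta,\qquad y\in V. \tag{3.3}
$$

The proof of Theorem 3.1 rests on three lemmas.

**Lemma 3.2.** *Let $U$ be symmetric and harmonic in a ball about $0\in\mathbb R^4$. If $a=U(\cdot,0,0)$ vanishes on a set of positive planar measure, then $U=0$.*

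*Proof.* The function $a$ is real-analytic and hence zero. By symmetry, $U=\sum_k\alpha_k(x')|x''|^{2k}$ near $0$. Laplace's equation gives $4(k+1)^2\alpha_{k+1}=-\Delta_{x'}\alpha_k$. Thus

$$
U=\sum_{k\ge0}\frac{(-1)^k|x''|^{2k}}{4^k(k!)^2}\,\Delta_{x'}^ka \tag{3.4}
$$

near $0$, and the claim follows by analyticity. ∎

The surface $\widehat V$ may have cusps where it approaches the plane $\{x''=0\}$. The next estimate allows us to cut this plane out.

**Lemma 3.3.** *We have*

$$
|\psi_z(y)|\le C\min\{d^{-2},\,y_3d^{-3}\}. \tag{3.5}
$$

*For $f\in L^2(V)$, the function $u_f$ belongs to $L^2_{\rm loc}(\mathbb R^3_+)$, and*

$$
\int_{\{t<z_3<2t\}}u_f^2\,dz\le C\,t\log(1/t)\,\|f\|^2,\qquad 0<t\le\tfrac12 . \tag{3.6}
$$

*Proof.* The modulus of the integrand in (3.3) is at most $(d^2+cy_3z_3\vartheta^2)^{-3/2}$. This gives both $|\psi_z|\le Cy_3d^{-3}$ and $|\psi_z|\le C(y_3/z_3)^{1/2}d^{-2}$. If $d>y_3/2$, the first bound implies $|\psi_z|\le Cd^{-2}$. Otherwise $z_3\ge y_3/2$, and the second bound does. This proves (3.5).

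Split $u_f=u_1+u_2$ according to $d\le t$ and $d>t$. By the Cauchy–Schwarz inequality and (2.1),
$$
u_1(z)^2\le C\int_{d\le t}d^{-3/2}dS\int_{d\le t}d^{-5/2}f^2dS\le Ct^{1/2}\int_{d\le t}d^{-5/2}f^2dS .
$$
Integration in $z$ yields $\int_{\mathbb R^3_+}u_1^2\le Ct\|f\|^2$. Since $u_2$ is bounded, $u_f$ is locally square integrable.

Next, (2.1) and (3.5) give $\int_{d>t}|\psi_z|\,dS\le C\log(1/t)$. If $d>t$ and $z_3<2t$, then $y_3\le3d$, so that
$$
|\psi_z(y)|\le Cy_3\big(|z'-y'|+y_3\big)^{-3}.
$$
The integral of the right-hand side over $\{t<z_3<2t\}$ is $Ct$, for every $y$. Schur's test gives (3.6) for $u_2$. ∎

**Lemma 3.4.** *Let $f\in L^2(V)$ and $u_f=0$ in $D^+$. Then $u_f|_E$ is of class $H^1$ up to the boundary near every point of $V$, its trace on $V$ is $-f$, and*

$$
\int_Ez_3\,\nabla u_f\cdot\nabla\zeta\,dz=0 \tag{3.7}
$$

*for all $\zeta\in H^1(E)$ that vanish outside a compact subset of $\mathbb R^3_+$.*

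*Proof.* Fix $Y_0\in\widehat V$. Choose a coordinate cylinder $Z$ about $Y_0$, away from $\{x''=0\}$, such that $O=Z\cap p^{-1}(D^+)$ is a Lipschitz domain with connected boundary. Let $\chi\in C_c^\infty(Z)$ equal 1 near $Y_0$. With $U=U_f$, we obtain from (3.1)
$$
-\Delta(\chi U)=\operatorname{div}(\chi f\widehat\nu\,d\widehat S)-f\,\widehat\nu\cdot\nabla\chi\,d\widehat S-2\operatorname{div}(U\nabla\chi)+U\Delta\chi .
$$
The last three terms have compact support and vanish near $Y_0$. They belong to $H^{-1}(\mathbb R^4)$ by the trace theorem and Lemma 3.3. Therefore
$$
\chi U=\mathcal D(\chi f)+v,
$$
where $\mathcal D$ is the double layer potential of $\partial O$, and $v\in H^1_{\rm loc}(\mathbb R^4)$ is harmonic near $Y_0$.

Since $U=0$ in $O$, we have $\mathcal D(\chi f)=-v\in H^1(O)$. Lemma A.1 shows that $\chi f\in H^{1/2}(\partial O)$. By the same lemma, $U$ is of class $H^1$ on both sides of $\widehat V$ near $Y_0$, its trace jumps by $f$, and its weak normal derivative does not jump. The interior Cauchy data vanish. Hence the exterior trace is $-f$ and the exterior normal derivative is zero. A partition of unity, applied to the test function $\zeta\circ p$, gives (3.7). ∎

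*Proof of Theorem 3.1.* By (3.2) and Lemma 3.2, $U_f$ vanishes near $0$. It therefore vanishes on the connected set $p^{-1}(D^+)$, and Lemma 3.4 applies to $u=u_f$.

For integers $1\le m<n$ let $t_j=2^{-j}$ and $\ell=\sum_{j=m}^n1/j$. Let $\eta(z_3)$ be the continuous function that vanishes below $t_n$, increases linearly by $1/(j\ell)$ on $[t_j,2t_j]$ for $m\le j\le n$, and equals 1 above $2t_m$.

We test (3.7) with $\eta^2u$ times the square of a cutoff function at infinity. That cutoff can be removed because $u=O(|z|^{-3})$. The Cauchy–Schwarz inequality and (3.6) give
$$
\int_Ez_3\eta^2|\nabla u|^2\le4\int_Ez_3(\eta')^2u^2\le C\|f\|^2\sum_{j=m}^n\frac{t_j}{(j\ell t_j)^2}\,t_j\,j=\frac{C\|f\|^2}{\ell}.
$$
As $n\to\infty$, we have $\ell\to\infty$. Since $m$ is arbitrary, $\nabla u=0$ in $E$. By (2.4), every point of $E$ is joined to infinity within $E$. Hence $u=0$ in $E$, and its trace $-f$ vanishes. ∎

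Theorem 3.1 says that $A^*$ has dense range in $L^2(V)$. This has a consequence for control.

**Corollary 3.5.** *Under* (H1)–(H3)*, the fluxes $(Ge)|_V$ generated by signed perturbations $e\in L^2(W)$ of the emission are dense in $L^2(V)$.*

*Proof.* We have $R=(I+MK)\varepsilon e$. On $V$ this gives $\rho J=R=M_{VV}A^*\varepsilon e$, while $Ge=-\varepsilon J$ there. The block $M_{VV}$ is invertible by coercivity. ∎

We also need an estimate for radiation emitted by the plane. Let $F_0\supset W$ be the set of points of $\{x_3=0\}$ that are centers of an upper half-ball contained in $D^+$. For $g\in L^1(F_0)$ put
$$
v_g(y)=\int_{F_0}\frac{g(x)}{|x-y|^2}\,dS_x,\qquad y\in\mathbb R^3_+ .
$$
Since $v_g\circ p$ is harmonic, $\operatorname{div}(y_3\nabla v_g)=0$. Differentiation gives

$$
-y_3\,\partial_\nu v_g(y)=2\pi\int_{F_0}a_y(x)g(x)\,dS_x\qquad\text{for a.a. }y\in V. \tag{3.8}
$$

**Lemma 3.6.** *Let $g\in L^1(F_0)$ and $\mu=\int_Vy_3|\partial_\nu v_g|\,dS$. For every $z\in E$ we have $|v_g(z)|\le C_z\,\mu$, with $C_z$ independent of $g$. If $\mu=0$, then $g=0$.*

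*Proof.* Write $v=v_g$. The functions $P_s(x')=s^2/(\pi(|x'|^2+s^2)^2)$ form an approximate identity, and

$$
-s\,\partial_3v(\cdot,s)=2\pi P_s*g\longrightarrow2\pi g\quad\text{in }L^1(\mathbb R^2)\text{ as }s\to0. \tag{3.9}
$$

Let $v^k$ be the truncation of $v$ at the levels $\pm k$. Let $\eta_t(y_3)$ rise linearly from 0 to 1 on $[t,2t]$ and be constant elsewhere. Multiply the equation for $v$ by $\eta_tv^k$ and integrate over $E$. There is no contribution from infinity, since $y_3|v||\nabla v|=O(|y|^{-4})$. We obtain
$$
\int_E\eta_t\,y_3|\nabla v^k|^2\le k\mu+2\pi k\sup_{t<s<2t}\int_{\{y':(y',s)\in E\}}|P_s*g|\,dy' .
$$
For $(y',0)\in F_0$ we have $(y',s)\notin E$ for small $s$. By (3.9) and dominated convergence, the last term tends to zero with $t$. Thus $\int_Ey_3|\nabla v^k|^2\le k\mu$.

Choose a ball $Q$ about $z$ with $\overline Q\subset E$. By (2.4), $Q_\infty=\bigcup_{\lambda\ge1}\lambda Q$ lies in $E$, and $y_3\ge c$ on this set. At each of its points, $Q_\infty$ contains a translate of the infinite cone generated by $Q$. The homogeneous Sobolev inequality therefore holds on $Q_\infty$ for functions that decay at infinity, and $\|v^k\|_{L^6(Q_\infty)}^2\le Ck\mu$. Consequently
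$$
\operatorname{meas}\{y\in Q:|v(y)|>k\}\le C(\mu/k)^3\qquad\forall k>0,
$$
which gives $\|v\|_{L^2(Q)}\le C\mu$. The interior elliptic estimate proves the first claim. If $\mu=0$, then $v$ vanishes in $E$, hence in $\mathbb R^3_+$ by analyticity. Then $g=0$ by (3.9). ∎

## 4. Identification of the cavity.

**Theorem 4.1 (uniqueness).** *Let $(D_i,\varepsilon_i)$, $i=1,2$, satisfy* (H1)–(H2) *with the same window, and let $D_1$ satisfy* (H3)*. Suppose that $G^1_W=G^2_W$. Then*
$$
D_1^+=D_2^+,\qquad \varepsilon_1=\varepsilon_2\ \text{ a.e. on }V\cup W,\quad\text{where }V=V_1=V_2 .
$$
*If both cavities are convex, then $D_1=D_2$ and $\varepsilon_1=\varepsilon_2$ a.e. on the whole boundary.*

We first prove a statement that tolerates unknown compact perturbations of $M$. In section 6, heat conduction will turn out to be such a perturbation.

**Proposition 4.2.** *Let $(D_i,\varepsilon_i)$ satisfy* (H1)–(H2) *with the same window, and let $D_1$ satisfy* (H3)*. Let $N_i$ be operators on $L^2(\Sigma_i)$ such that $N_i-M_i$ is compact and*

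$$
A_1N_1A_1^*=A_2N_2A_2^*. \tag{4.1}
$$

*Then $D_1^+=D_2^+$. On $V=V_1=V_2$ we have $(N_1)_{VV}=(N_2)_{VV}$ and $\varepsilon_1=\varepsilon_2$ a.e.*

*Proof. Step (i): Comparison of the ranges.* Since $M_i$ is coercive and $N_i-M_i$ is compact, there are orthogonal projections $\Pi_i$ of finite rank such that
$$
\|h\|^2\le C\big(|\langle N_ih,h\rangle|+\|\Pi_ih\|^2\big)\qquad\forall h\in L^2(\Sigma_i).
$$
Together with (4.1), this gives $\|A_2^*g\|^2\le C(\|A_1^*g\|^2+\|\Pi_2A_2^*g\|^2)$, and the same estimate with the indices exchanged. By Lemma A.2,

$$
A_2=A_1H_2+Q_2,\qquad A_1=A_2H_1+Q_1, \tag{4.2}
$$

where the $H_i$ are bounded and the $Q_i$ have finite rank.

*Step (ii): Visibility in $D_2$ does not depend on the point of the window.* By (2.3) and (2.4), the kernel of $A_1$ extends holomorphically in $x'$ to
$$
\{x'\in\mathbb C^2:|\operatorname{Re}x'|<r,\ |\operatorname{Im}x'|<r/2\},
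$$
with a bound that is uniform in $y$. Let $\mathcal B$ be the Hilbert space of square integrable holomorphic functions on this set. Then $A_1$ is a Hilbert–Schmidt operator into $\mathcal B$. So is $A_1H_2$, which therefore has a kernel in $L^2(\Sigma_2;\mathcal B)$. By (4.2),

$$
\Theta_2(\cdot,y)\,a_y\in\mathcal B|_W+\operatorname{Ran}Q_2\qquad\text{for a.a. }y\in V_2. \tag{4.3}
$$

The rational functions $a_y$ belonging to distinct points $y\in V_2$ are linearly independent. Indeed, their denominators are squares of the distinct irreducible polynomials $|x'-y'|^2+y_3^2$, and their numerators are nonzero affine functions.

Let $m=\dim\operatorname{Ran}Q_2$. Suppose that (4.3) holds at distinct points $y^0,\dots,y^m$ and that none of the functions $\Theta_2(\cdot,y^j)$ is a.e. constant on $W$. Some nontrivial combination $\sum_jc_j\Theta_2(\cdot,y^j)a_{y^j}$ agrees a.e. with a real-analytic function $h$.

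Call an index set $\mathcal I$ admissible if the points of $W$ that see exactly the $y^j$ with $j\in\mathcal I$ form a set of positive measure. By analyticity, $h=\sum_{j\in\mathcal I}c_ja_{y^j}$ on all of $W$ for every admissible $\mathcal I$. Choose $j$ with $c_j\ne0$. One admissible set contains $j$ and another does not. This contradicts linear independence.

Hence $\Theta_2(\cdot,y)$ is a.e. constant on $W$ for a.a. $y\in V_2$. If this constant is 1, then $y\in\mathcal Y_2$.

*Step (iii): $D_2$ satisfies* (H3). By Fubini's theorem, for a.a. $x\in W$, almost every point visible from $x$ lies in $\mathcal Y_2$. Radial projection from $x$ maps null subsets of $V_2$ to null sets of directions. Thus almost every upward ray from such an $x$ first meets $\Sigma_2$ at a point of $\mathcal Y_2$.

The set $D_0=\{z\in D_2^+:\ ]0,z]\subset D_2\}$ is open and nonempty. Given $z\in D_0$, choose such points $x^n\to0$ and points $z^n\to z$ on such rays. For large $n$ we have $]x^n,z^n]\subset D_2$. So $z^n$ lies between $x^n$ and a point of $\mathcal Y_2$, which implies $z^n\in\mathcal Y_2$. Hence $z\in\mathcal Y_2$.

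In view of (2.2), $D_0=\mathcal Y_2\cap D_2^+$. This set is both open and closed in $D_2^+$, so it equals $D_2^+$. Now (2.2) gives (H3).

*Step (iv): The shapes agree.* The situation is now symmetric in the indices. Suppose that $D_2^+\not\subset D_1^+$. The connected set $D_2^+$ meets $D_1^+$, so it contains a point of $V_1$. Near this point choose a small closed piece $S\subset V_1\cap D_2^+$ that is a Lipschitz graph over a disc. Then $D_2^+\setminus S$ is connected.

Since $Q_1$ has finite rank, there is a nonzero $f\in L^2(S)$ with $Q_1f=0$. By (4.2), $A_1f=A_2f_2$ for some $f_2\in L^2(V_2)$. By (3.2) and Lemma 3.2, the potentials $U^1_f$ and $U^2_{f_2}$ agree near $0$, and hence on $p^{-1}(D_2^+\setminus S)$.

The first potential is harmonic outside $\widehat S$, and the second is harmonic near $\widehat S$. Thus $U_f^1$ extends to an entire harmonic function. It decays at infinity and so vanishes. Therefore $A_1f=0$, contrary to Theorem 3.1. We conclude that $D_1^+=D_2^+$.

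*Step (v): The emissivities agree.* Now $A_1$ and $A_2$ are the same operator on $L^2(V)$. It is injective and its adjoint has dense range, so (4.1) gives $(N_1)_{VV}=(N_2)_{VV}$.

Choose functions $f_n$ on $V$ with $|f_n|=1$ that tend to zero weakly-$*$ in $L^\infty(V)$. Since $w_i(x,\cdot)$ is integrable, $K_i(\rho_if_n)\to0$ a.e. By dominated convergence, this also holds in $L^2(\Sigma_i)$. From (2.5) and the compactness of $N_i-M_i$ we infer that $\|N_if_n-\rho_if_n\|\to0$. Hence
$$
\|\rho_1-\rho_2\|_{L^2(V)}=\|(\rho_1-\rho_2)f_n\|_{L^2(V)}\longrightarrow0 .\qquad∎
$$

*Proof of Theorem 4.1.* Lemma 2.2 gives $\varepsilon_1=\varepsilon_2$ on $W$ and $\Lambda_1=\Lambda_2$. The first assertion follows from Proposition 4.2 with $N_i=M_i$.

If both cavities are convex, then $D_1=D_1^+=D_2^+=D_2$. It remains to treat the flat face $F=\Sigma\setminus V$. Since $K_{FF}=0$, the Schur complement formula for $M_i^{-1}=\rho_i^{-1}-K$ reads
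$$
\big((M_i)_{VV}\big)^{-1}=\rho_i^{-1}-K_{VV}-K_{VF}\,\rho_i\,K_{FV}.
$$
Therefore $K_{VF}(\rho_1-\rho_2)K_{FV}=0$.

The relative interior of $F$ is $F_0$, and each of its points sees all of $V$. By (3.8) and Lemma 3.6, $K_{VF}$ is injective. Its adjoint $K_{FV}$ thus has dense range, and $\rho_1=\rho_2$ a.e. on $F$. ∎

By Lemma 2.2, $G_W$ determines $\Lambda$. Under (H1)–(H3), this operator is compact, self-adjoint, and nonnegative. It is injective, because $A^*$ is injective by (3.8) and Lemma 3.6. Let $(\lambda_j,e_j)$ be its eigenvalues and an orthonormal basis of eigenfunctions.

**Theorem 4.3 (reconstruction).** *Let* (H1)–(H3) *hold. For $z\in\mathbb R^3_+$ define*
$$
\mathcal P(z)=\sum_{j=1}^\infty\frac1{\lambda_j}\left(\int_W\frac{e_j(x)}{|x-z|^2}\,dS_x\right)^2 .
$$
*Then $\mathcal P=\infty$ in $D^+$ and $\mathcal P<\infty$ in $E$. In particular, $D^+$ is the interior of $\{\mathcal P=\infty\}$.*

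*Proof.* Put $\phi_z(x)=|x-z|^{-2}$. The norms $\|\Lambda^{1/2}g\|$ and $\|A^*g\|$ are equivalent, so $\operatorname{Ran}\Lambda^{1/2}=\operatorname{Ran}A$ by Lemma A.2. Thus $\mathcal P(z)<\infty$ if and only if $\phi_z\in\operatorname{Ran}A$.

Let $z\in E$. Lemma 3.6 and (3.8) give $|\langle\phi_z,g\rangle|=|v_g(z)|\le C_z\|A^*g\|$ for all $g\in L^2(W)$. Hence $\phi_z\in\operatorname{Ran}A$, again by Lemma A.2.

Let $z\in D^+$, and suppose that $\phi_z=Af$. Let $h(X)$ be the mean of $|X-Z|^{-2}$ over $Z$ in the circle $p^{-1}(z)$. This function is symmetric, harmonic off the circle, and equal to $\phi_z$ on the window. By Lemma 3.2, $h=U_f$ on $p^{-1}(D^+\setminus\{z\})$. But $h$ is unbounded near the circle by Fatou's lemma, whereas $U_f$ is smooth there. This is a contradiction.

The last assertion holds because every point of $V$ is a limit of points of $E$. ∎

## 5. Stability.

**Theorem 5.1.** *Let $D_1,D_2\subset B(0,r_0)$ be convex, and let* (H1)–(H2) *hold with the same window. If $\|G^1_W-G^2_W\|\le\delta$ with $0<\delta\le\frac12$, then the Hausdorff distance of the cavities satisfies*
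$$
d_H(D_1,D_2)\le C|\log\delta|^{-\beta}.
$$
*The constants $C,\beta>0$ depend only on $r,r_0,\varepsilon_l,\varepsilon_u$. The two emissivities may be different.*

*Proof.* All constants below depend only on the stated quantities.

*Step (i): Geometry.* Let $h=d_H(D_1,D_2)>0$. We may assume that some point of $\overline{D_2}$ has distance $h$ from $D_1$. Join it to $o=(0,0,r)$, and let $b$ be the point where this segment meets $\Sigma_1$.

Both cavities contain $B(o,r)$. Put $h'=rh/(2r_0)$ and $z_\tau=b+\tau(o-b)$. By convexity,
$$
B(z_\tau,\tau r)\subset D_1\cap D_2,\qquad B(z_\tau,h')\subset D_2\qquad(0\le\tau\le1).
$$
In particular, $b_3\ge h'$. Let $s=c_0h$ with a small constant $c_0$, let $z=z_s$, and let $\psi^i$ be the kernel $\psi_z$ of $D_i$. By (2.1) and (3.5), any point $\tilde z\in\mathbb R^3_+\setminus V$ satisfies

$$
\|\psi_{\tilde z}\|\le C/\operatorname{dist}(\tilde z,V). \tag{5.1}
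$$

Hence $\|\psi^1\|\le C/s$ and $\|\psi^2\|\le C/h$.

*Step (ii): A lower bound.* For small $c_0$, the set $\Sigma_1\cap B(b,sr)$ lies in $V_1$ and has area at least $cs^2$. For $y$ in this set,
$$
sr\le d\le Cs,\qquad y_3,z_3\in[b_3/2,2b_3],\qquad \nu(y)\cdot(y-z)\ge sr .
$$
The first term in the numerator of (3.3) contributes at least $cs^{-2}$, as one sees by integrating over $|\vartheta|<d/b_3$. The second contributes at most $C/(b_3d)\le Cc_0s^{-2}$ in modulus. Thus $\|\psi^1\|\ge c/s$ for small $c_0$. Since $M_1$ is coercive and $M_2$ is bounded, we can fix $c_0$ such that

$$
\langle M_1\psi^1,\psi^1\rangle-\langle M_2\psi^2,\psi^2\rangle\ge cs^{-2}. \tag{5.2}
$$

*Step (iii): Propagation of smallness.* Let
$$
\mathcal O=\{|X|<3r/2\}\cup\bigcup_{s\le\tau\le1}\{|X-(z_\tau,0)|<\tau r/2\}\subset\mathbb R^4 .
$$
Let $U$ be harmonic in $\mathcal O$ and symmetric in the first ball. Suppose that $|U|\le1$ and that $a=U(\cdot,0,0)$ satisfies $\|a\|_{L^2(W)}\le\eta\le1$. We claim that, for some constant $\alpha>0$,

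$$
|U(z,0)|\le C\eta^\gamma,\qquad\gamma=cs^\alpha . \tag{5.3}
$$

By interior estimates, $a$ has a bounded holomorphic extension to a fixed complex ball about $0$. Interpolation and the two-constants theorem give $|a|\le C\eta^c$ on a smaller complex ball. The series (3.4) equals the mean over $\vartheta$ of $a\big(x'+i|x''|(\cos\vartheta,\sin\vartheta)\big)$. So $|U|\le C\eta^c$ on a fixed ball about $0$.

This ball is joined to $(z,0)$ within $\mathcal O$ by a chain of at most $C(1+\log(1/s))$ balls, whose radii decrease geometrically along the points $(z_\tau,0)$. At each link, the three-ball inequality for harmonic functions multiplies the exponent by a fixed number in $(0,1)$. This proves (5.3).

*Step (iv): Conclusion.* By (5.1), $|U^i_f|\le C\|f\|/s$ on $\mathcal O$. Here and below, densities are restricted to $V_i$. For $\|g\|_{L^2(W)}=1$ consider
$$
U^1_{M_1A_1^*g}-U^2_{M_2A_2^*g}.
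$$
Its trace on $W$ is $(\Lambda_1-\Lambda_2)g$, and its value at $(z,0)$ is $\langle g,A_1M_1\psi^1-A_2M_2\psi^2\rangle$. After normalization, Lemma 2.2 and (5.3) yield
$$
\|A_1M_1\psi^1-A_2M_2\psi^2\|\le Cs^{-1}\delta^\gamma .
$$
The function inside this norm is the trace of $U^1_{M_1\psi^1}-U^2_{M_2\psi^2}$. The latter is bounded by $Cs^{-2}$ on $\mathcal O$, and its value at $(z,0)$ is the left-hand side of (5.2). A second application of (5.3) gives $c\le C\delta^{\gamma^2}$. Hence $h^{2\alpha}|\log\delta|\le C$. ∎

## 6. The induction-heated furnace.

Now let the cavity $D$ be enclosed in a furnace $\Omega$ with outer boundary $\Gamma$. The wall temperature can no longer be prescribed. It solves the state equation of [DKSTY11],

$$
\begin{aligned}
\langle\mathcal X(T),\xi\rangle&:=\int_\Omega\kappa(\cdot,T)\nabla T\cdot\nabla\xi+\int_\Sigma G(\sigma|T|^3T)\,\xi+\int_\Gamma\varepsilon\sigma|T|^3T\,\xi\\
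&\phantom{:}=\int_\Omega f_{\rm J}\,\xi+\int_\Gamma\varepsilon\sigma T_0^4\,\xi ,
\end{aligned}\tag{6.1}
$$

where $f_{\rm J}$ is the Joule heat produced by the coils and $T_0$ is the external temperature.

**(H4) Assumption on the furnace.** Assumptions (A1)–(A4) of [DKSTY11] hold, and the coil voltages are fixed.

These assumptions include $\mathcal C^1$ material interfaces and a conductivity $\kappa$ that is piecewise continuous in space, $\mathcal C^1$ in the temperature, and bounded above and below. We use them only through the following results [DKSTY11, Theorem 3.3, (4.6), Theorem 4.3]. For some $q>3$:

- Equation (6.1) has a unique solution $T_*\in W^{1,q}(\Omega)$, and $\min T_*>0$.
- The map $\mathcal X:W^{1,q}(\Omega)\to W^{1,q'}(\Omega)^*$ is continuously differentiable, and $\partial_T\kappa(\cdot,T_*)$ is bounded.
- The derivative $\mathcal X'(T_*)$ is an isomorphism.

We probe the furnace by injecting additional diffuse radiation $g\in L^\infty(W)$ at the window. Thus $R=\varepsilon\sigma T^4+\rho J+g$ and $J=KR$. By (2.5),
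$$
J=L(\varepsilon\sigma T^4+g),\qquad \varepsilon(\sigma T^4-J)=G(\sigma T^4)-\varepsilon Lg .
$$
The second expression is the net heat loss of the wall. Hence the term $\int_\Sigma\varepsilon(Lg)\,\xi$ is added to the right-hand side of (6.1).

By the implicit function theorem, the perturbed equation has, for small $g$, a unique solution $T(g)$ near $T_*$, which is continuously differentiable in $g$. We measure the irradiation of the window,
$$
\mathcal N(g)=\big(L(\varepsilon\sigma T(g)^4+g)\big)\big|_W .
$$

**Theorem 6.1.** *Let two furnaces satisfy* (H1)*,* (H2)*, and* (H4) *with the same window, and let $D_1$ satisfy* (H3)*. Their outer domains, conductivities, coils, voltages, and external temperatures may all differ. Suppose that $\mathcal N_1(g)=\mathcal N_2(g)$ for all sufficiently small nonnegative $g\in L^\infty(W)$.*

(i) *Then $D_1^+=D_2^+$, and the emissivities and the unperturbed radiosities agree a.e. on $V$.*

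(ii) *Suppose in addition that both cavities lie in $\mathbb R^3_+$, and that the emissivities and the unperturbed temperatures agree on the flat part $\Sigma\setminus V$. Then $T_{*,1}=T_{*,2}$ on all of $\Sigma$.*

*Proof.* We first consider a single furnace. The derivative $\mathcal X'(T_*)$ is given by
$$
\begin{aligned}
\langle\mathcal X'(T_*)\zeta,\xi\rangle={}&\int_\Omega\big(\kappa(\cdot,T_*)\nabla\zeta+\partial_T\kappa(\cdot,T_*)\,\zeta\,\nabla T_*\big)\cdot\nabla\xi\\
&+4\int_\Sigma G(\sigma T_*^3\zeta)\,\xi+4\int_\Gamma\varepsilon\sigma T_*^3\zeta\,\xi .
\end{aligned}
$$
Since $q>3$, the embedding $H^1(\Omega)\hookrightarrow L^{2q/(q-2)}(\Omega)$ is compact. So are the trace operators into $L^2(\Sigma)$ and $L^2(\Gamma)$. The formula therefore defines a compact perturbation of a coercive operator from $H^1(\Omega)$ to $H^1(\Omega)^*$, which is Fredholm of index zero. Its range contains the dense subspace $W^{1,q'}(\Omega)^*$, so it is an isomorphism.

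For $h\in L^2(\Sigma)$, let $\mathcal Sh$ be the trace on $\Sigma$ of the solution with right-hand side $\xi\mapsto\int_\Sigma h\xi$. Then $\mathcal S$ is compact on $L^2(\Sigma)$, and $(T'(0)g)|_\Sigma=\mathcal S\varepsilon Lg$. The chain rule, (2.5), and $K_{WW}=0$ give
$$
\mathcal N'(0)=ANA^*,\qquad N=M+(I+MK)\,4\varepsilon\sigma T_*^3\,\mathcal S\,\varepsilon\,(I+KM).
$$
In particular, $N-M$ is compact.

The derivatives $\mathcal N_1'(0)$ and $\mathcal N_2'(0)$ agree on nonnegative bounded functions. By linearity and density they agree on $L^2(W)$. Proposition 4.2 gives the equality of the shapes and of the emissivities on $V$. Since $\mathcal N_i(0)=AR_i$, Theorem 3.1 gives $R_1=R_2$ on $V$. This proves (i).

In case (ii), $D_1=D_2$, and $F=\Sigma\setminus V$ receives radiation only from $V$. Thus $J_1=J_2$ on $F$, and the additional assumption gives $R_1=R_2$ on $F$. Hence the radiosities agree on $\Sigma$. The identity $\varepsilon\sigma T_*^4=R-\rho KR$ completes the proof. ∎

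*Remark 6.2.* In case (ii), suppose that the cavity carries no Joule heat and is filled with the same gas in both furnaces. Uniqueness for the quasi-linear Dirichlet problem [HKM94] then gives $T_{*,1}=T_{*,2}$ in $D$. So the window data determine the temperature gradient in the growth chamber, which is the quantity that the control problems aim to optimize.

*Remark 6.3.* Two cases remain open. We make no claim when both cavities violate (H3), as happens when a body suspended in front of the window hides part of the wall. For nonconvex cavities, we also make no claim about $D\setminus D^+$.

## Appendix A. Tools from potential theory and operator theory.

**Lemma A.1.** *Let $O\subset\mathbb R^4$ be a bounded Lipschitz domain with connected boundary and outer normal $n$, and let $\mathcal D\varphi=\Phi*\operatorname{div}(\varphi\,n\,dS)$.*

(1) *If $\varphi\in H^{1/2}(\partial O)$, then $\mathcal D\varphi$ is locally of class $H^1$ up to the boundary on each side of $\partial O$. The interior trace minus the exterior trace is $\varphi$, and the two weak normal derivatives agree.*

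(2) *If $\varphi\in L^2(\partial O)$ and $\mathcal D\varphi|_O\in H^1(O)$, then $\varphi\in H^{1/2}(\partial O)$.*

*Proof.* Part (1) is [McL00, Theorem 6.11]. For (2), let $h=\mathcal D\varphi|_O$, and extend $h$ by the decaying finite energy solution of the exterior Neumann problem with the same normal derivative. Green's representation formula gives $h=\mathcal D\varphi_0$ in $O$, where $\varphi_0\in H^{1/2}(\partial O)$ is the jump of the extension. By Verchota's theorem [Ver84, Theorem 3.1], the map from a density to the interior nontangential limit of its double layer potential is invertible on $L^2(\partial O)$. Hence $\varphi=\varphi_0$. ∎

**Lemma A.2** ([Dou66]). *Let $B_1,B_2$ be bounded operators from Hilbert spaces into a common Hilbert space. The following are equivalent:*

(1) *$\operatorname{Ran}B_1\subset\operatorname{Ran}B_2$;*

(2) *$\|B_1^*g\|\le C\|B_2^*g\|$ for some $C$ and all $g$;*

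(3) *$B_1=B_2H$ for a bounded operator $H$.*
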